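\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\dmin}{\underline d}
\newcommand{\hs}{\hat\sigma}
\newcommand{\hp}{\hat\pi}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{When is the fluid Pareto frontier a bound\\ in a partially lossy queueing system?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single server is shared by \emph{eager} jobs, which are served at once or
lost, and \emph{tolerant} jobs, which queue. Chaudhary, Kavitha and Nair found
the Pareto frontier between blocking and delay in the limit where eager jobs
are very short and very frequent. We ask whether the actual system can do
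better than this frontier. Suppose that job sizes are exponential and that the
capacity used by the eager class is a fixed nondecreasing function of its
occupancy. We show that it cannot. At every scale, and under every size-blind
admission policy, the tolerant queue is stochastically at least as long as
under the optimal limit policy with the same blocking probability. For limited
processor sharing, the optimal tradeoff also improves monotonically with the
scale. These are Ross-type inequalities in which the environment is controlled
by the queue that it modulates. Away from the corners of the limit frontier,
we find the exact first-order distance between the two frontiers. Finally, we
show that the bound can fail if the eager service rate is also controlled, or
if eager job sizes are deterministic.
\end{abstract}

\section{Introduction}

This paper concerns a server shared by two classes of jobs. An eager job, such
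as a voice call, either enters service on arrival or is blocked. A tolerant
job, such as a file transfer, waits for the capacity that eager jobs leave
unused. The scheduler trades the blocking probability $P_B$ of the first class
against the mean occupancy $E[N]$ of the second.

Chaudhary, Kavitha and Nair \cite{CKN} study this tradeoff in the
short-frequent-jobs (SFJ) limit, where the arrival and service rates of the
eager class are multiplied by a scale $m\to\infty$. They prove a
pseudo-conservation law, and show that threshold policies trace out the Pareto
frontier $p\mapsto J(p)$ of the limit system. Their limit theorems fix a policy
and then let $m$ grow. Such theorems do not say what is achievable at a given
$m$, where a scheduler can exploit the fluctuations of the eager class. In the
simulations of \cite{CKN} the limit tends to be optimistic, which suggests the
following question.
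\begin{quote}
\emph{Is the limit frontier only an approximation, or is it a bound that no
scheduler can beat at any scale?}
\end{quote}

The answer depends on features of the model that the limit does not see. Let
$J_m(p)$ be the least mean occupancy achievable at scale $m$ with blocking
probability $p$. Call the eager service \emph{rigid} if its total rate is a
fixed nondecreasing function of the eager occupancy. Capacity division (CD) and
limited processor sharing (LPS), the two models of \cite{CKN}, are each rigid.
For exponential job sizes and size-blind schedulers, we prove the following.
\begin{itemize}
\item With rigid service, $J_m\ge J$ for every $m$. The bound holds for all
history-dependent admission policies, and in the usual stochastic order
(Theorem~\ref{thm:bound}).
\item Under LPS, $J_m$ is nonincreasing in $m$. This comparison also holds in
the stochastic order (Theorem~\ref{thm:mono}).
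\item Away from the corners of $J$, we have $J_m(p)=J(p)+\kappa(p)/m+o(1/m)$,
whether or not the service is rigid. We identify $\kappa(p)$, and show that it
is positive for rigid service (Theorem~\ref{thm:gap} and
Corollary~\ref{cor:rigid}).
\end{itemize}
Neither rigidity nor exponential eager sizes can be dropped from the first
result. A scheduler that switches between LPS and CD can beat the limit
frontier at all large scales (Theorem~\ref{thm:flex}). With deterministic eager
sizes, an LPS system can attain a blocking probability below every value in the
limit achievable region (Theorem~\ref{thm:det}).

Section~\ref{sec:model} describes the model. Section~\ref{sec:bounds} contains
the bounds that hold at every scale, Section~\ref{sec:gap} the first-order
expansion, and Section~\ref{sec:counter} the two counterexamples.
Section~\ref{sec:concl} concludes. Most proofs are in the appendices.

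\subsection*{Related Literature}

The model and the SFJ limit were introduced for static policies, which ignore
the tolerant queue, in \cite{KS,KNS}. These papers bound the performance of a
given policy at finite scale, using dominating queues. Dynamic policies and the
frontier $J$ are due to \cite{CKN}. The treatment of voice/data integration as
a Markov decision problem is much older; see \cite{MS}. We know of no earlier
proof that $J$ bounds the performance of all dynamic admission policies.

The closest results concern Ross's conjectures \cite{Ross} on queues in a
random environment. Rolski \cite{Rolski} proved that averaging the arrival rate
reduces the mean workload. Monotonicity in the speed of the environment was
proved for classes of Markov environments in \cite{CCP,BR}, and was recently
shown by Shmalo \cite{Shmalo} to fail in general. Queues with time-varying
capacity, including the capacity left over by streaming traffic, are compared
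with their fluid regimes in \cite{DPR,BBP}. Service rate control in an
exogenous Markov environment is studied in \cite{KLT}. The usual proofs of
Ross-type inequalities condition on the path of the environment and then use
convexity. That step is not available here, because admissions depend on the
tolerant queue.

Our substitute is Lemma~\ref{lem:corr}. Without control, it follows from
Harris's correlation inequality for monotone Markov processes \cite{Harris}.
With control, the joint process need not be monotone, and a different proof is
required. We also use two standard tools: occupation measures \cite{Altman},
and the Poisson equation of the fast process in a two-time-scale chain
\cite{YZ}.

\section{System Description}\label{sec:model}

The server has unit speed. Tolerant jobs arrive in a Poisson process of rate
$\lambda$ and have mean size $1/\mu$, with $r:=\lambda/\mu<1$. Eager jobs
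arrive in an independent Poisson process of rate $m\rho$ and have mean size
$1/m$. (In \cite{CKN}, $m$ and $\rho$ are written $\mu_\epsilon$ and
$\rho_\epsilon$.) The tolerant and eager occupancies are $N\ge0$ and
$X\in\{0,\dots,K\}$, where $K\ge1$. We write $\Delta g(x)=g(x+1)-g(x)$, and
$E[Z;B]$ for the expectation of $Z$ on the event $B$.

\subsection{Dynamic schedulers}

At each instant, the scheduler chooses the probability $A$ of admitting an
eager arrival, and the total rate $Y$ given to eager jobs. Necessarily $A=0$
when $X=K$. We assume the following throughout, except that
Theorem~\ref{thm:det} changes the eager size distribution.
\begin{enumerate}[{\bf A}.1]
\item Job sizes are independent and exponential. The scheduler may randomize
and may use the whole history of the system, but it does not know job sizes or
future arrivals.
\item Admitted jobs are never dropped, and
$\underline\sigma(X)\le Y\le\sigma(X)$. Here $\sigma$ is nondecreasing,
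$\underline\sigma(0)=\sigma(0)=0$, and
$0<\underline\sigma(x)\le\sigma(x)\le1$ for $x\ge1$.
\item A nonempty tolerant queue is served at rate $1-Y$.
\end{enumerate}
The service is \emph{rigid} if $\underline\sigma=\sigma$.

Under the action $(a,y)$, the generator of $(N,X)$ is
$\cG_{a,y}=T_y+mQ_{a,y}$, where
\begin{align*}
T_yf(n)&=\lambda\big(f(n+1)-f(n)\big)+\mu(1-y)\big(f((n-1)^+)-f(n)\big),\\
Q_{a,y}g(x)&=\rho a\,\Delta g(x)-y\,\Delta g(x-1).
\end{align*}
Terms with a zero coefficient are omitted. A \emph{steady state} at scale $m$
is a law of $(N,X,A,Y)$ that respects the constraints on $(A,Y)$ and satisfies
\begin{equation}\label{eq:bal}
E\big[\cG_{A,Y}f(N,X)\big]=0\qquad\text{for all bounded } f .
\end{equation}
Its blocking probability is $P_B=1-E[A]$.

Steady states describe the long-run behaviour of all stable schedulers. If the
time-averaged laws of $(N,X,A,Y)$ under a scheduler are tight, then every limit
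point satisfies \eqref{eq:bal}, by Dynkin's formula. Conversely, the rates are
affine in the action. So in any steady state, the law of $(N,X)$ is invariant
under the Markov policy that uses the conditional mean of $(A,Y)$ given
$(N,X)$. Under any Markov policy, $(0,0)$ is accessible from every state, so
this invariant law is unique and charges $(0,0)$. Mixtures of steady states are
steady states. We define
\[
J_m(p)=\inf\{E[N]:\ \text{steady states at scale $m$ with } P_B=p\}.
\]

Taking $f=x$ in \eqref{eq:bal} gives $E[Y]=\rho(1-P_B)$. Taking
$f=\ind{n\le j}$ gives
\begin{equation}\label{eq:cross}
E[1-Y;N=j+1]=r\,P(N=j),\qquad j\ge0 .
\end{equation}
Summing over all $j$ shows that the unused capacity is
\[
\iota:=1-r-\rho(1-P_B)=E[1-Y;N=0]>0 .
\]
Partial sums of \eqref{eq:cross} then give
\begin{equation}\label{eq:cum}
E[1-Y;N\le j]=\iota+r\,P(N\le j-1),\qquad j\ge0 .
\end{equation}

\subsection{The limit frontier and background}

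Let $\hat Q$ be the eager generator when every job that fits is admitted and
$y=\sigma(x)$. Its stationary law is
$\hp(x)\propto\prod_{i=1}^x\rho/\sigma(i)$. Put
\[
\dmin=\hp(K),\qquad \hs=E_{\hp}[\sigma(X)]=\rho(1-\dmin),\qquad
\nu=1-\hs>0,\qquad \bar\rho=r/\nu .
\]
Call $p$ \emph{feasible} if $\dmin\le p\le1$ and $\rho(1-p)<1-r$. The blocking
probability of every steady state is feasible, since $\iota>0$ and, by
Lemma~\ref{lem:poisson} below, $E[Y]\le\hs$. We do not assume that
$\bar\rho<1$.

In the SFJ limit, the eager class uses capacity at a constant rate
$z_n\in[0,\hs]$ while the tolerant occupancy is $n$. The \emph{threshold
policy} $(L,z)$ has $z_n=\hs$ for $n<L$, $z_L=z$, and $z_n=0$ for $n>L$. Its
stationary law and its carried eager load are
\begin{equation}\label{eq:pistar}
\pi^*_n\propto\prod_{i=1}^n\frac{r}{1-z_i},\qquad
\sum_n\pi_n^*z_n=1-r-(1-z_0)\pi^*_0 .
\end{equation}
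The load is continuous and strictly increasing in $z$, and $(L,\hs)$ is the
same policy as $(L+1,0)$. The load is $0$ at $(0,0)$ and tends to
$\min(\hs,1-r)$ as $L\to\infty$. Hence for each feasible $p>\dmin$ there is
exactly one pair $(L,z)$, with $L\ge0$ and $0\le z<\hs$, whose load is
$\rho(1-p)$. If $p=\dmin$ is feasible, we take $L=\infty$.

Let $N_p^*$ have the corresponding law $\pi^*$, and let $J(p)=E[N^*_p]$. This
is the limit Pareto frontier of \cite[Theorem~6]{CKN}, extended to
$\bar\rho\ge1$ and by the flat piece $L=0$. We call $p$ \emph{regular} if
$L<\infty$ and $z>0$. The remaining feasible values, the \emph{corners}, form a
countable set.

\subsection{Some example models}

\noindent{\bf Capacity division.} Here $\underline\sigma(x)=\sigma(x)=x/K$. This
is the system simulated in \cite{CKN}.

\smallskip
\noindent{\bf Limited processor sharing.} Here
$\underline\sigma(x)=\sigma(x)=\ind{x\ge1}$. Tolerant jobs are served only when
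no eager job is present.

\smallskip
\noindent{\bf Flexible service.} Here $\underline\sigma(x)=x/K$ and
$\sigma(x)=\ind{x\ge1}$, so each eager job is merely guaranteed the rate $1/K$.
For $K\ge2$ this model is not rigid. It contains the policies, suggested in
\cite{CKN}, that use LPS at some tolerant occupancies and CD at others.

\section{Performance Bounds at Every Scale}\label{sec:bounds}

\subsection{Main results}

\begin{thm}{\bf[The limit frontier is a bound]}\label{thm:bound}
Assume {\bf A}.1--3 and rigid service. For every $m>0$, every steady state with
blocking probability $p$ satisfies
\[
P(N>j)\ \ge\ P(N^*_p>j)\qquad\text{for all } j\ge0 .
\]
In particular $J_m(p)\ge J(p)$. If $\dmin<p<1$, then $E[N]>J(p)$.
\end{thm}

Thus the birth--death law \eqref{eq:pistar} gives a lower bound on every moment
and every tail probability of the tolerant occupancy. By Little's law, it also
bounds the mean sojourn time. For LPS, we can compare any two scales.

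\begin{thm}{\bf[Monotonicity in the scale]}\label{thm:mono}
Assume {\bf A}.1--3 and LPS service, and let $m<m'$. For every steady state at
scale $m$, there is a steady state at scale $m'$ with the same law of $X$, the
same blocking probability, and a stochastically smaller or equal $N$. In
particular $J_m(p)\ge J_{m'}(p)\ge J(p)$.
\end{thm}

The proof of Theorem~\ref{thm:mono} is in Appendix~\ref{app:mono}. The rest of
this section proves Theorem~\ref{thm:bound}, using two lemmas that are proved
in Appendix~\ref{app:bound}.

\subsection{Analysing tolerant performance at a finite scale}

For a steady state, define
\[
\alpha_j=E[\hs-Y;N\le j],\qquad \beta_j=E[Y;N>j].
\]
For the threshold policy in the limit system, $\alpha_j=0$ when $j<L$ and
$\beta_j=0$ when $j\ge L$. The first lemma shows that these quantities account
exactly for the distance from the limit frontier. It does not require rigid
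service.

\begin{lemma}{\bf[Distance from the frontier]}\label{lem:identity}
Consider a steady state with blocking probability $p$, and let $L$ be the
threshold of $p$. Put $D_j=P(N>j)-P(N_p^*>j)$, so that $D_{-1}=0$. Then
\begin{equation}\label{eq:D}
\nu D_j=rD_{j-1}+\alpha_j\quad(0\le j<L),\qquad
D_j=rD_{j-1}+\beta_j\quad(j\ge L).
\end{equation}
If $L<\infty$, then
\begin{equation}\label{eq:gap}
E[N]-J(p)=\sum_{j=0}^{L-1}w_j\alpha_j+\frac1{1-r}\sum_{j\ge L}\beta_j,
\qquad
w_j:=\frac1\nu\Big(\sum_{i=0}^{L-2-j}\bar\rho^{\,i}
+\frac{\bar\rho^{\,L-1-j}}{1-r}\Big).
\end{equation}
\end{lemma}

Clearly $\beta_j\ge0$. So a scheduler can beat the frontier only by making some
$\alpha_j$ negative. To do so, it must serve eager work faster than the maximal
long-run rate $\hs$ during the periods when the tolerant queue is short. With
rigid service, no timing of admissions achieves this.

\begin{lemma}{\bf[Correlation inequality under control]}\label{lem:corr}
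Assume rigid service. In every steady state, at every scale,
\[
E[f(N)g(X)]\ \le\ E[f(N)]\;E_{\hp}[g(X)]
\]
for all nonincreasing $f\ge0$ and all nondecreasing $g$. Equivalently, for
every $j$, the law of $X$ given $N\le j$ is stochastically dominated by $\hp$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Lemma~\ref{lem:corr} with $f=\ind{n\le j}$ and $g=\sigma$ gives $\alpha_j\ge0$.
By \eqref{eq:D} and induction, $D_j\ge0$ for all $j$. If $\dmin<p<1$, then
$L<\infty$ and $P(X\ge1)>0$. Tolerant arrivals do not change $X$, so the
invariant law also charges $\{X\ge1,N>L\}$. Thus $\beta_L>0$, and
\eqref{eq:gap} gives the strict inequality.
\end{proof}

\section{Pre-limit Pareto Frontier}\label{sec:gap}

We now determine how far $J_m$ is from $J$. The service need not be rigid. Let
$\varphi$ solve the Poisson equation
\[
\hat Q\varphi=\hs-\sigma,\qquad E_{\hp}[\varphi(X)]=0,
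\]
and put $\gamma=E_{\hp}[\sigma(X)\varphi(X)]$. Define
$R(x,a,y)=\hs-y-Q_{a,y}\varphi(x)$, and write $R$ for $R(X,A,Y)$.

\begin{lemma}{\bf[The Poisson equation]}\label{lem:poisson}
For $0\le x<K$,
\begin{equation}\label{eq:dphi}
\Delta\varphi(x)=1-\frac{\dmin}{\hp(x)}\sum_{i\le x}\hp(i)\ \in(0,1).
\end{equation}
Moreover $R(x,a,y)\ge0$ for every allowed action, with equality if and only if
$a=\ind{x<K}$ and $y=\sigma(x)$. Hence $E[Y]\le\hs$ under any law with
$E[Q_{A,Y}\varphi(X)]=0$.
\end{lemma}

Let $\cE$ be the set of steady states of the eager class on its own. These are
the laws $\eta$ of $(X,A,Y)$ that respect the constraints and satisfy
$E_\eta[Q_{A,Y}g(X)]=0$ for all $g$. The set $\cE$ is convex and weakly
compact, and its elements play the role of the sub-policies of \cite{CKN}. For
$\eta\in\cE$ and $L<\infty$, let $\Phi_{L,\eta}$ be the following Markov
policy.
\begin{itemize}
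\item If $N<L$, admit every job that fits and serve at rate $\sigma(X)$.
\item If $N>L$, block all arrivals and serve at rate $\sigma(X)$.
\item If $N=L$, use the conditional mean of $(A,Y)$ given $X$ under $\eta$. At
values of $X$ that $\eta$ does not charge, act as for $N>L$.
\end{itemize}
With $\pi^*$ the law \eqref{eq:pistar} of the threshold policy
$(L,E_\eta[Y])$, define
\begin{equation}\label{eq:H}
H_L(\eta)=\mu\gamma\sum_{n=1}^{L-1}w_{n-1}\pi^*_n
+\frac{\mu\pi^*_L}{1-r}\,
E_\eta\Big[rX-\frac{\ind{L\ge1}}{\nu}(1-Y)\varphi(X)\Big].
\end{equation}

\begin{thm}{\bf[First-order expansion of the frontier]}\label{thm:gap}
Assume {\bf A}.1--3. Let $p$ be regular, with threshold policy $(L,z)$, and let
$\cE_z=\{\eta\in\cE:E_\eta[Y]=z\}$.
\begin{enumerate}[(i)]
\item For $\eta\in\cE_z$ and $m\ge1$, the policy $\Phi_{L,\eta}$ has a steady
state. As $m\to\infty$, it satisfies $P_B\to p$ and
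$m\big(E[N]-J(P_B)\big)\to H_L(\eta)$.
\item The optimum over all schedulers satisfies
\[
\lim_{m\to\infty}m\big(J_m(p)-J(p)\big)=\kappa(p):=\min_{\eta\in\cE_z}H_L(\eta).
\]
\end{enumerate}
\end{thm}

The first term of \eqref{eq:H} is the cost of capacity fluctuations below the
threshold. Indeed, $2\gamma$ is the asymptotic variance of
$\int_0^t\sigma(X(s))\,ds$ under $\hat Q$. The second term comes from the eager
jobs that are present when $N$ leaves the level $L$. By the
pseudo-conservation law, all elements of $\cE_z$ perform identically in the
limit. The second term is what distinguishes them at order $1/m$.

A \emph{cutoff rule} admits when $X<k$, admits with some probability when
$X=k$, and blocks when $X>k$, for some $k<K$.

\begin{cor}{\bf[Rigid service]}\label{cor:rigid}
With rigid service, $\kappa(p)>0$ for every regular $p$. For CD and for LPS,
the minimum defining $\kappa(p)$ is attained by the cutoff rule that carries
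load $z$.
\end{cor}

So at regular $p$, the bound $J_m(p)\ge J(p)$ is asymptotically tight, with
error of exact order $1/m$. The results of this section are proved in
Appendix~\ref{app:gap}.

\section{Beating the Limit Frontier}\label{sec:counter}

With flexible service, the scheduler can slow the eager jobs down at level $L$
and clear them once the tolerant queue has shortened. For large $K$, the gain
outweighs the cost of fluctuations.

\begin{thm}{\bf[Switching between LPS and CD]}\label{thm:flex}
Assume {\bf A}.1--3 and flexible service, with $\rho<1$. Fix $L\ge1$ and
$z\in(0,\rho)$. There is $c>0$ such that the following holds for all large $K$.
Some constant admission probability $q$ makes CD carry the load $z$. Use LPS
with full admission when $N<L$, CD with admission probability $q$ when $N=L$,
and LPS with no admissions when $N>L$. Then
\[
\lim_{m\to\infty}m\big(E[N]-J(P_B)\big)\le-cK .
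\]
In particular, this policy lies strictly below the limit frontier for all large
$m$.
\end{thm}

The second example has rigid service. Consider a processor sharing queue whose
Poisson admission rate and total service rate depend only on its occupancy. Its
stationary occupancy law depends on the job size distribution only through the
mean \cite{Zachary}. So under LPS, whatever the eager size distribution, every
occupancy-based sub-policy blocks with probability at least $\dmin$. By
\cite[Theorem~3]{CKN}, every point of the limit achievable region then has
$P_B\ge\dmin$.

\begin{thm}{\bf[Deterministic eager sizes]}\label{thm:det}
Consider LPS with $K=2$, where the eager jobs share the server equally and have
size exactly $1$. Let $m=\lambda=1$, $\rho=10$ and $\mu>111$, so that
$\dmin=100/111$ and $\bar\rho<1$. Admit an eager job if $X=0$, or if $X=1$ and
$N\ge1$. Then the tolerant queue is stable and $P_B<\dmin$.
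\end{thm}

Here the tolerant arrivals act as a clock that staggers the two eager jobs,
which then rarely finish together. Both theorems are proved in
Appendix~\ref{app:counter}.

\section{Concluding remarks}\label{sec:concl}

For exponential sizes and rigid service, the SFJ frontier is a bound at every
scale. A blocking and delay target that lies below it cannot be met by any
size-blind admission policy. Outside this setting, the limit can be
pessimistic, even for policies that look only at the two occupancies.

Two questions remain open. We have proved monotonicity in the scale only for
LPS, and do not know whether it holds for CD. We also do not know for which
non-exponential eager size distributions Theorem~\ref{thm:bound} remains true.

\appendix

\section{The Lower Bound}\label{app:bound}

\subsection{Proof of Lemma~\ref{lem:identity}}

Write $F_j=P(N\le j)$. The left side of \eqref{eq:cum} equals
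$\nu F_j+\alpha_j$, and it also equals $F_j-E[Y]+\beta_j$. Since
$\iota+E[Y]=1-r$, we obtain
\[
\nu F_j=\iota+rF_{j-1}-\alpha_j,\qquad F_j=1-r+rF_{j-1}-\beta_j .
\]
By \eqref{eq:pistar}, the pair $(N_p^*,z_{N_p^*})$ satisfies \eqref{eq:cross}
in place of $(N,Y)$, and it has the same $\iota$. So it satisfies the same two
recursions, with $\alpha_j=0$ for $j<L$ and $\beta_j=0$ for $j\ge L$.
Subtracting gives \eqref{eq:D}, whose solution is
\[
D_i=\frac1\nu\sum_{j=0}^{i}\bar\rho^{\,i-j}\alpha_j\quad(i<L),\qquad
D_i=r^{\,i-L+1}D_{L-1}+\sum_{j=L}^{i}r^{\,i-j}\beta_j\quad(i\ge L).
\]
Now sum over $i\ge0$. As $\beta_j\ge0$, the order of summation may be
exchanged. This gives \eqref{eq:gap}, with both sides possibly infinite. \qed

\subsection{Proof of Lemma~\ref{lem:corr}}

We run the two coordinates backwards in time separately. The function $g$
evolves under $\hat Q$. The function $f$ evolves under an M/M/1 queue whose
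speed is reset at each step, according to where the current $g$ changes sign.

We may assume that $0\le f\le1$ and $E_{\hp}[g]=0$, and must show that
$E[f(N)g(X)]\le0$. Fix $\delta>0$ with $\delta m(\rho+1)<1$. Then
$M=I+\delta m\hat Q$ is an irreducible aperiodic stochastic matrix with
stationary law $\hp$. It preserves nondecreasing functions, because for $x<K$
\[
\Delta(Mg)(x)=\big(1-\delta m\rho-\delta m\sigma(x+1)\big)\Delta g(x)
+\delta m\rho\ind{x+1<K}\Delta g(x+1)+\delta m\sigma(x)\Delta g(x-1).
\]
So $g_k=M^kg$ is nondecreasing, has $\hp$-mean zero, and tends to $0$
uniformly. Let $x_k=\min\{x:g_k(x)\ge0\}$ and $y_k=\sigma(x_k)$. Since $\sigma$
is nondecreasing,
\begin{equation}\label{eq:sign}
g_k(x)\big(\sigma(x)-y_k\big)\ge0\qquad\text{for all }x .
\end{equation}

Define $f_0=f$ and
\[
f_{k+1}=(I-\delta T_{y_k})^{-1}f_k
=\int_0^\infty e^{-t}\,e^{\delta tT_{y_k}}f_k\,dt .
\]
The operator $T_{y_k}$ generates an M/M/1 queue, possibly with zero service
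rate, and this process is stochastically monotone. Hence each $f_k$ is
nonincreasing, with values in $[0,1]$. By \eqref{eq:sign},
\[
g_k(x)\,(T_{y_k}-T_{\sigma(x)})f_{k+1}(n)
=\mu\,g_k(x)\big(\sigma(x)-y_k\big)\big(f_{k+1}((n-1)^+)-f_{k+1}(n)\big)\ge0 .
\]
Since $Y=\sigma(X)$, it follows that
\begin{align*}
E[f_k(N)g_k(X)]
&=E\big[g_k(X)\,(I-\delta T_{y_k})f_{k+1}(N)\big]\\
&\le E\big[g_k(X)\,(I-\delta T_{Y})f_{k+1}(N)\big]\\
&=E\big[f_{k+1}(N)\,(I+\delta mQ_{A,Y})g_k(X)\big]\\
&\le E[f_{k+1}(N)g_{k+1}(X)].
\end{align*}
The third line is \eqref{eq:bal} applied to $f_{k+1}(n)g_k(x)$. The fourth uses
$f_{k+1}\ge0$ and $Q_{a,\sigma(x)}g_k(x)\le\hat Qg_k(x)$, which holds because
$g_k$ is nondecreasing. Therefore $E[f(N)g(X)]\le\max_x|g_k(x)|$ for every $k$,
and the right side tends to $0$. \qed

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

For each $x$, we express the admission rule in terms of the quantiles of $N$ on
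$\{X=x\}$, and keep this description fixed when the scale changes.

In the given steady state, put $\eta(x)=P(X=x)$ and
\[
F(j,x)=P(N\le j,X=x),\qquad B(j,x)=\rho E[A;N\le j,X=x],\qquad j\ge-1 .
\]
The increments of $B$ in $j$ lie between $0$ and $\rho$ times those of $F$. By
linear interpolation, there are nondecreasing $\rho$-Lipschitz functions $h_x$
on $[0,\eta(x)]$ with $h_x(F(j,x))=B(j,x)$ for all $j$. In particular
$h_x(0)=0$ and $h_K\equiv0$. For vectors $0\le v\le\eta$, with $v_{K+1}=0$, set
\[
\Gamma_x(v)=h_{x-1}(v_{x-1})-h_x(v_x)+v_{x+1}-v_x,\qquad 1\le x\le K .
\]
Under LPS, $1-Y=\ind{X=0}$. So \eqref{eq:cum}, and \eqref{eq:bal} applied to
the indicator of $\{N\le j,X=x\}$ for $x\ge1$, read
\begin{equation}\label{eq:lps}
F(j,0)=\iota+r\sum_{x=0}^KF(j-1,x),\qquad
\Gamma_x(F(j,\cdot))=\frac\lambda m\big(F(j,x)-F(j-1,x)\big).
\end{equation}
Letting $j\to\infty$ gives $\eta(0)=\iota+r$ and $\Gamma_x(\eta)=0$.

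Let $\delta=1/(\rho+1+\lambda/m')$. For vectors $0\le u,v\le\eta$, define
\[
\psi_0(u,v)=\iota+r\sum_{x=0}^Ku_x,\qquad
\psi_x(u,v)=v_x+\delta\Big(\Gamma_x(v)-\frac\lambda{m'}(v_x-u_x)\Big)
\quad(x\ge1).
\]
The map $\psi$ is continuous and, by the choice of $\delta$, nondecreasing in
every coordinate. Also $\psi(0,0)\ge0$ and $\psi(\eta,\eta)=\eta$.

Consider the arrays $G(j,x)$ that are nondecreasing in $j$, with
$G(-1,\cdot)=0$ and $G(j,\cdot)\le\eta$. The map
\[
\Psi G(j,\cdot)=\psi\big(G(j-1,\cdot),G(j,\cdot)\big)\quad(j\ge0),\qquad
\Psi G(-1,\cdot)=0,
\]
sends this class into itself and preserves the pointwise order. Since $m'>m$,
\eqref{eq:lps} gives $\Psi F\ge F$. Hence $\Psi^kF$ increases to a fixed point
$F'$ in the class, with $F\le F'\le\eta$. Being a fixed point, $F'$ satisfies
\eqref{eq:lps} with $m'$ in place of $m$.

Since $F'(j,x)\to\eta(x)$ as $j\to\infty$, the increments
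$\pi'(j,x)=F'(j,x)-F'(j-1,x)$ form a probability law with $X$-marginal $\eta$.
In state $(j,x)$, admit with probability
\[
\frac{h_x(F'(j,x))-h_x(F'(j-1,x))}{\rho\,\pi'(j,x)}\in[0,1],
\]
where $0/0=0$. The second equation in \eqref{eq:lps} for $F'$ is then
\eqref{eq:bal} at scale $m'$ for the indicator of $\{N\le j,X=x\}$, $x\ge1$.
Differences of the first equation give $\pi'(j+1,0)=r\sum_x\pi'(j,x)$, which is
\eqref{eq:bal} for the indicator of $\{N\le j\}$. These indicators span the
finitely supported functions, and dominated convergence extends \eqref{eq:bal}
to all bounded functions.

We have constructed a steady state at scale $m'$. It has the same law of $X$,
hence the same $E[Y]$ and $P_B$. The inequality $F'\ge F$ gives the stochastic
ordering. \qed

\section{The First-order Expansion}\label{app:gap}

\subsection{Proof of Lemma~\ref{lem:poisson}}

By detailed balance, $\sum_{i\le x}\hp(i)\hat Qg(i)=\rho\hp(x)\Delta g(x)$ for
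every $g$ and every $x<K$. For $g=\varphi$, the left side is
$\sum_{i\le x}\hp(i)(\hs-\sigma(i))$. This is positive, because $\sigma$ is
nondecreasing and $\sigma(0)<\sigma(x+1)$. For $g(i)=i-\varphi(i)$, we have
$\hat Qg(i)=\rho-\hs=\rho\dmin$ when $i<K$. This gives the formula in
\eqref{eq:dphi}, and with it $\Delta\varphi<1$. Finally, substituting
$\hs=\hat Q\varphi(x)+\sigma(x)$ in the definition of $R$ gives
\[
R(x,a,y)=\rho\big(\ind{x<K}-a\big)\Delta\varphi(x)
+\big(\sigma(x)-y\big)\big(1-\Delta\varphi(x-1)\big),
\]
from which the remaining claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

\noindent{\bf An exact decomposition.} Apply \eqref{eq:bal} to
$\varphi(x)\ind{n\le j}$ and to $x\ind{n>j}$. This gives
\begin{align*}
\alpha_j&=E[R;N\le j]+\frac1m\Big(\lambda E[\varphi(X);N=j]
-\mu E[(1-Y)\varphi(X);N=j+1]\Big),\\
\beta_j&=\rho E[A;N>j]+\frac1m\Big(\lambda E[X;N=j]-\mu E[(1-Y)X;N=j+1]\Big).
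\end{align*}
Substitute these in \eqref{eq:gap}. Every steady state whose blocking
probability has threshold $L$ satisfies
\begin{equation}\label{eq:decomp}
m\big(E[N]-J(P_B)\big)=m\cR+\cH,
\end{equation}
where
\begin{align*}
\cR&=\sum_{j=0}^{L-1}w_jE[R;N\le j]+\frac\rho{1-r}E\big[A(N-L)^+\big]\ \ge0,\\
\cH&=\sum_{j=0}^{L-1}w_j\Big(\lambda E[\varphi(X);N=j]
-\mu E[(1-Y)\varphi(X);N=j+1]\Big)\\
&\qquad+\frac{\lambda E[X;N\ge L]-\mu E[(1-Y)X;N>L]}{1-r}.
\end{align*}
Note that $\cH$ is the expectation of a bounded continuous function that does
not depend on $m$.

\medskip
\noindent{\bf Limit points.} Suppose that steady states at scales
$m_k\to\infty$ converge weakly to a law $P_\infty$, and that $\cR\to0$ along
the sequence. Let $\eta$ be the conditional law of $(X,A,Y)$ given $N=L$ under
$P_\infty$. We claim that
\begin{equation}\label{eq:claim}
\eta\in\cE,\qquad \cH\to H_L(\eta),\qquad
E[Y]\to\text{the load of the threshold policy }(L,E_\eta[Y]).
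\end{equation}

Apply \eqref{eq:bal} to $g(x)\ind{n=j}$, divide by $m_k$, and pass to the
limit. This gives $E_\infty[Q_{A,Y}g(X);N=j]=0$ for all $g$ and $j$. By
Lemma~\ref{lem:poisson}, $E_\infty[Y;N=j]\le\hs P_\infty(N=j)$. Equation
\eqref{eq:cross} also passes to the limit, so
\[
\nu P_\infty(N=j+1)\le rP_\infty(N=j)\le P_\infty(N=j+1).
\]
Thus every level has positive probability, and the conditional law at every
level belongs to $\cE$.

Since $\cR\to0$, we have $P_\infty$-almost surely $R=0$ on $\{N<L\}$ and $A=0$
on $\{N>L\}$. At a level below $L$, Lemma~\ref{lem:poisson} then shows that
$Y=\sigma(X)$ and that $X$ has law $\hp$. At a level above $L$, the conditional
mean of $Y$ equals that of $\rho A$, so $Y=0$ and $X=0$. By \eqref{eq:cross},
$N$ has the law $\pi^*$ of the threshold policy $(L,E_\eta[Y])$. Now insert
these conditional laws in $\cH$, using
\[
E_{\hp}[\varphi]=0,\qquad E_{\hp}[(1-\sigma)\varphi]=-\gamma,\qquad
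w_{L-1}=\frac1{\nu(1-r)}\ \ \text{if } L\ge1 .
\]
The result is \eqref{eq:H}, which proves \eqref{eq:claim}.

\medskip
\noindent{\bf Proof of (i).} Let $W=n/\mu+x/m$. Under $\Phi_{L,\eta}$, we have
$\cG W=r-1$ whenever $n>L$. Hence
\[
\cG W^2\le C-\frac{2(1-r)}{\mu}\,n\qquad\text{for all }(n,x),
\]
with $C$ independent of $m\ge1$. By the Foster--Lyapunov criterion, a steady
state exists, and $E[N]$ is bounded uniformly in $m\ge1$. These steady states
are therefore tight, and they have $\cR=0$.

Consider any limit point. At level $L$, the action is the prescribed function
of $X$. The eager chain with this action has a unique stationary law, since $0$
is accessible from every state, and the $X$-marginal of $\eta$ is stationary
for it. So the conditional law at level $L$ is $\eta$, with $(A,Y)$ replaced by
its conditional mean given $X$. This replacement changes neither $E_\eta[Y]$
nor $H_L(\eta)$. By \eqref{eq:claim}, $P_B\to p$ and $\cH\to H_L(\eta)$. As $p$
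is regular, $P_B$ has threshold $L$ for large $m$, and \eqref{eq:decomp}
applies.

\medskip
\noindent{\bf Proof of (ii).} The set $\cE$ contains the steady state
$\hat\eta$ of $\hat Q$, with load $\hs$, and the empty steady state $\eta_0$,
with load $0$. So $\cE_z$ is nonempty. It is compact, and $H_L$ is continuous
on $\cE$, so the minimum is attained at some $\eta^*$.

For the lower bound, take any steady states with $P_B=p$, at scales
$m_k\to\infty$, along which $m_k(E[N]-J(p))$ is bounded above. They are tight.
Since $\cH$ is bounded, \eqref{eq:decomp} gives $\cR\to0$. Along any weakly
convergent subsequence, \eqref{eq:claim} holds. The load of a threshold policy
is strictly increasing in its second parameter, so $E_\eta[Y]=z$. By
\eqref{eq:decomp}, along this subsequence,
\[
m_k\big(E[N]-J(p)\big)\ge\cH\to H_L(\eta)\ge\kappa(p).
\]
Hence $\liminf_m m(J_m(p)-J(p))\ge\kappa(p)$.

For the upper bound, fix $\theta\in(0,1)$, and put
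$\eta_+=(1-\theta)\eta^*+\theta\hat\eta$ and
$\eta_-=(1-\theta)\eta^*+\theta\eta_0$. Their loads lie in $(0,\hs)$, on
opposite sides of $z$. By (i), for large $m$, the blocking probabilities of
$\Phi_{L,\eta_+}$ and $\Phi_{L,\eta_-}$ lie on opposite sides of $p$. Some
mixture of their steady states therefore has $P_B=p$ and $\cR=0$. Applying
\eqref{eq:decomp} to this mixture gives
\[
\limsup_{m\to\infty}m\big(J_m(p)-J(p)\big)\le\max\{H_L(\eta_+),H_L(\eta_-)\}.
\]
Letting $\theta\to0$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rigid}}

With rigid service, $H_L(\eta)$ depends only on the $X$-marginal, which we also
denote by $\eta$. For $\eta\in\cE_z$, balance gives
$\sigma(x+1)\eta(x+1)\le\rho\eta(x)$, so $\eta/\hp$ is nonincreasing. As
$\varphi$ is increasing, $E_\eta[\varphi]\le E_{\hp}[\varphi]=0$. Chebyshev's
association inequality gives $\gamma\ge0$ and
\[
E_\eta[(1-\sigma)\varphi]\le(1-z)E_\eta[\varphi]\le0 .
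\]
Since $E_\eta[X]\ge z$, we get $\kappa(p)\ge\lambda\pi^*_Lz/(1-r)>0$.

The load of a cutoff rule varies continuously from $0$ to $\hs$. Let
$\eta^\circ$ be the law of the one with load $z$, and let $k$ be its cutoff.
The ratio $\eta^\circ/\hp$ is constant on $\{0,\dots,k\}$ and vanishes beyond
$k+1$. So for any $\eta\in\cE_z$, the sign pattern of $\eta-\eta^\circ$ is a
subsequence of $(+,-,+)$.

Under CD, both laws have mean $Kz$, so this pattern implies that $\eta^\circ$
is smaller than $\eta$ in the convex order. The numbers
$t_x=\sum_{i\le x}\hp(i)/\hp(x)$ satisfy $t_0=1$ and
$t_x=1+\sigma(x)t_{x-1}/\rho$, and are nondecreasing by induction. By
\eqref{eq:dphi}, $\varphi$ is increasing and concave. Hence
$(1-x/K)\varphi(x)$ is concave, and the integrand in \eqref{eq:H} is convex.
Thus $H_L(\eta^\circ)\le H_L(\eta)$.

Under LPS, $\eta(0)=\eta^\circ(0)=1-z$, so
$E_\eta[(1-Y)\varphi]=(1-z)\varphi(0)$ does not depend on $\eta$. Moreover
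$\eta\le\eta^\circ$ on $\{0,\dots,k\}$, and $\eta^\circ$ vanishes beyond $k+1$.
So $E_{\eta^\circ}[X]\le E_\eta[X]$, and again $H_L(\eta^\circ)\le H_L(\eta)$.
\qed

\section{The Counterexamples}\label{app:counter}

\subsection{Proof of Theorem~\ref{thm:flex}}

Under CD with admission probability $q$, the eager class is an Erlang loss
system with $K$ servers and offered load $K\rho q$. As $\rho<1$, the capacity
it uses at $q=1$ tends to $\rho$ as $K\to\infty$. Also $\hs\to\rho$. So for
large $K$, the required $q$ exists and $z<\hs$. Let $\eta\in\cE_z$ be the
corresponding steady state. The policy in the theorem is $\Phi_{L,\eta}$, so by
Theorem~\ref{thm:gap}(i) it suffices to bound $H_L(\eta)$.

Put $c_0=\rho/(1-\rho)$. Here $\hp(x)\propto\rho^x$, so \eqref{eq:dphi} gives
$0<1-\Delta\varphi(x)\le\rho^{K-x}$. Thus $x-\varphi(x)$ has oscillation at
most $c_0$. Its $\hp$-mean is $E_{\hp}[X]\in[0,c_0]$. Hence
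\[
|x-\varphi(x)|\le2c_0,\qquad \gamma=-\hp(0)\varphi(0)\le2c_0 .
\]
Under $\eta$, the variable $X$ is truncated Poisson with mean $Kz$, so
\[
E_\eta[X(X-1)]=E_\eta[X]\,E_\eta[X\mid X<K]\le(Kz)^2 .
\]
It follows that $E_\eta[(1-X/K)X]\ge Kz(1-z)-z$. Using $1-z\ge\nu\ge1-\rho$, we
obtain
\[
E_\eta\Big[rX-\frac1\nu(1-Y)\varphi(X)\Big]
\le-(1-r)Kz+\frac{z+2c_0}{1-\rho}.
\]
As $K\to\infty$, the weights $w_0,\dots,w_{L-1}$ stay bounded, and $\pi^*_L$
converges to a positive limit. Therefore
$H_L(\eta)\le-\mu\pi^*_LzK+O(1)$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

Tolerant jobs are not served during an eager busy period. So once $N\ge1$,
every eager job that fits is admitted until the busy period ends. In this
regime, let $v(t)$ be the expected number of further admissions in the busy
period, starting from a single eager job with residual size $t\in[0,1]$.

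If the next job arrives when this residual is $s$, the two jobs share the
server until the older one leaves. The newer one then has residual $1-s$. Hence
\[
v(t)=\int_0^t\rho e^{-\rho(t-s)}\big(1+v(1-s)\big)\,ds .
\]
Each stage is followed by another with probability at most $1-e^{-\rho}$. So
$v$ is bounded, and it is the only bounded solution. The equation is equivalent
to $v(0)=0$ and $v'(t)=\rho\big(1+v(1-t)-v(t)\big)$. Direct substitution shows
that
\[
v(t)=\rho t+\rho^2t(1-t).
\]

The length of a busy period equals the number of jobs served in it. A busy
period that starts with $N\ge1$ thus has mean $1+v(1)=11$. If it starts with
$N=0$, admissions resume at the first tolerant arrival, so its mean is
\[
1+\int_0^1e^{-t}v(1-t)\,dt=1+\frac\rho e+\rho^2\Big(\frac3e-1\Big)
=\frac{310}{e}-99>15 .
\]

The eager idle periods are exponential with mean $1/\rho$. The values of $N$ at
the starts of eager busy periods form an irreducible Markov chain with bounded
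mean increments. As $n\to\infty$, its drift at state $n$ tends to
\[
\lambda\Big(11+\frac1\rho\Big)-\frac\mu\rho=\frac{111-\mu}{10}<0 .
\]
By Foster's criterion, the chain is positive recurrent. So the system is
regenerative with finite mean cycle length, and a positive fraction of the busy
periods start with $N=0$. The long-run average length $b$ of a busy period
therefore exceeds $11$. The fraction of time spent on eager work is
$\rho(1-P_B)=b/(b+1/\rho)$. Hence
\[
1-P_B=\frac{b}{1+10b}>\frac{11}{111}=1-\dmin ,
\]
as claimed. \qed

\end{document}
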